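# COMPRESSIVE SPECTRAL ESTIMATION FOR UNDERSPREAD GAUSSIAN PROCESSES WITH ARBITRARY AMBIGUITY SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many linear measurements of one realization are needed to estimate a time-varying spectrum. The process is complex Gaussian of length $N$, a large power of two. Its expected ambiguity function (EAF) is supported on an arbitrary set of area $s$, and its spectrum has effective area at most $S$, where $sS\ge\ln^4N$. We give upper and lower bounds on the minimax error that match up to logarithmic factors. For $s\le\ln^{-4}N$ and a small fixed relative error, they determine the number of measurements within a factor $\ln N$. If the EAF support is unknown, this number is $\sqrt s\,S$, with or without adaptivity. If a support of least favorable shape is known but the measurements are nonadaptive, it is still $\sqrt s\,S$, provided that $s^2S\ge\ln N$. If the support is known and the measurements are adaptive, it drops to $sS$. The last value is attained for every shape by two measurement stages and a semidefinite program. Our estimator for unknown support uses an exhaustive search.

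*Index Terms*— Nonstationary spectral estimation, underspread processes, compressed sensing, adaptive sensing, minimax risk

## 1. INTRODUCTION

Compressed sensing recovers a signal with $S$ degrees of freedom from slightly more than $S$ linear measurements. Jung, Tauböck, and Hlawatsch [1] applied it to the Wigner-Ville spectrum of a process that is both time-frequency (TF) sparse and underspread. They recover $S$ Gabor coefficients from $O(S\ln^4N)$ measurements and then smooth the squared magnitudes. The smoothing is designed for an EAF supported in a known rectangle of area $s\ll1$.

This leaves two questions. Since only the spectrum is wanted, how far below $S$ can the number of measurements go? And does the answer depend on the rectangle, or only on its area? For the identification of time-varying channels, only the area matters [4], and ignorance of the support costs at most a factor of two [5]. We show that compressive spectral estimation behaves differently.

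Without compression, the minimum variance unbiased estimator for a known support has normalized mean square error (NMSE) at most $s$ [3], and thresholding has been proposed for unknown supports [6]. The estimator in [2] samples the ambiguity function in a known rectangle, so its measurements are quadratic in the signal. The compression limits in [7] concern identifiability from arbitrarily many realizations. Minimax rates are known for unstructured covariances observed through many independently compressed realizations [8]. To our knowledge, no matching bounds have been published for one realization and a general EAF support.

Section 2 states such bounds. They show that, in the worst case, neither adaptivity nor knowledge of the support gains more than logarithmic factors, whereas the two together save a factor $1/\sqrt s$. By contrast, adaptivity gains only a logarithmic factor in the minimax estimation of sparse vectors [9]. Section 3 develops a nonadaptive estimator for unknown support, and Section 4 a two-stage estimator for known support. The lower bounds are proved in Section 5.

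## 2. THE MINIMAX ERROR

### 2.1. Definition of the Problem

Let $x\sim\mathcal{CN}(0,R)$ in $\mathbb C^N$, with $R\neq0$. For $\lambda=(\tau,\nu)\in\mathbb Z_N^2$, define the TF shift $(\pi_\lambda x)[t]=e^{j2\pi\nu t/N}x[t-\tau]$. For a matrix $H$, put $A_H(\lambda)=\operatorname{tr}(\pi_\lambda^*H)$. Then $A_R$ is the EAF. We use the standard identities

$$H=\frac1N\sum_\lambda A_H(\lambda)\pi_\lambda,\qquad \|H\|_F^2=\frac1N\sum_\lambda|A_H(\lambda)|^2,\qquad \sum_\lambda\pi_\lambda H\pi_\lambda^*=N\operatorname{tr}(H)\,I. \tag{1}$$

The Wigner-Ville and Rihaczek spectra are 2-D Fourier transforms of the EAF multiplied by a unimodular factor. For either spectrum, the NMSE of an estimate therefore equals $\mathrm E\|\hat R-R\|_F^2/\|R\|_F^2$.

The *spread* and the *effective TF area* of the process are

$$s_X=\frac{|\operatorname{supp}A_R|}{N},\qquad S_X=\frac{(\operatorname{tr}R)^2}{\|R\|_F^2}.$$

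We have $S_X\le\operatorname{rank}R$, so a random combination of $S$ fixed Gabor atoms has $S_X\le S$. Let $\|\cdot\|$ denote the operator norm. From (1) and $|A_R|\le\operatorname{tr}R$,

$$\|R\|\le\sqrt{s_X}\,\|R\|_F,\qquad \|R\|_F\le\sqrt{s_X}\operatorname{tr}R. \tag{2}$$

Our class consists of all $R$ with $s_X\le s$ and $S_X\le S$. There is no assumption on the shape of either support, on the energy, or on the condition number.

A *scheme*, possibly randomized, chooses $\varphi_1,\dots,\varphi_M\in\mathbb C^N$, observes $z_i=\varphi_i^*x$, and outputs $\hat R$. It is *adaptive* if $\varphi_i$ may depend on $z_1,\dots,z_{i-1}$. Let $\varepsilon_{\rm un}$ and $\varepsilon_{\rm ua}$ be the minimax NMSE over the class for nonadaptive and adaptive schemes, with the support **u**nknown.

If the support is **k**nown, the scheme is designed for a given set $\Omega\supset\operatorname{supp}A_R$. Let $\varepsilon_{\rm kn}$ and $\varepsilon_{\rm ka}$ be the resulting minimax NMSEs, maximized over $|\Omega|\le sN$. Of the four quantities, $\varepsilon_{\rm ka}$ is the smallest and $\varepsilon_{\rm un}$ the largest.

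### 2.2. Main Result

Throughout, $c$, $C$, and the constants implied by $\lesssim$ are absolute. Put

$$L=\ln N,\qquad \omega=(1+sL^4)^{1/2},\qquad q(s)=\frac SM\min\Big\{\sqrt s,\ \frac{sN}M\Big\}.$$

**Theorem.** *Let $N$ be a sufficiently large power of two, $0<s\le1$, $L^4/s\le S\le N$, and $M\ge1$.*

*(a) For unknown support,*
$$c\min\{1,\,s+q(s)\}\le\varepsilon_{\rm ua}\le\varepsilon_{\rm un}\le CL\,\big(s+\omega\,q(s)\big).$$

*(b) If also $s^2S\ge L$, then $\varepsilon_{\rm kn}$ obeys the same two bounds.*

*(c) For known support and adaptive measurements,*
$$c\min\Big\{1,\,s+\frac{sS}M\Big\}\le\varepsilon_{\rm ka}\le C\Big(s+L\,\frac{sS}M\Big).$$

*(d) With $s'=s\ln S$, we have $\varepsilon_{\rm un}\ge c\min\{1,\,s'+q(s')\}$.*

Suppose that $s\le L^{-4}$, so that $\omega\le\sqrt2$. The number of measurements needed for a small fixed NMSE is then as follows, within a factor $O(L)$.

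| | Nonadaptive | Adaptive |
|---|---|---|
| Support unknown | $\sqrt s\,S$ | $\sqrt s\,S$ |
| Support known, worst shape | $\sqrt s\,S$ (if $s^2S\ge L$) | $sS$ |

Part (d) shows that the logarithm cannot be removed altogether. If $S\ge N^\gamma$ for a fixed $\gamma>0$, then even an uncompressed realization gives vanishing NMSE for unknown support only if $s\ln N\to0$.

## 3. NONADAPTIVE ESTIMATION FOR UNKNOWN SUPPORT

Our estimators are scale equivariant, so in Sections 3 and 4 we assume $\operatorname{tr}R=1$. Then $\|R\|_F^2\ge1/S$.

### 3.1. Size of the Process Class

The class has $sN$ free parameters, in addition to the choice of support. Positivity makes it much smaller than this count suggests. At the relevant accuracy $\delta^2\asymp1/S$, the following lemma bounds its entropy by $CsSL^2$. The proof uses the matrix multiplicative weights argument from quantum state learning [10]. A related covering bound appears in [11].

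**Lemma 1.** *Let $0<\delta^2\le16s$. The set of $R\succeq0$ with trace one and spread at most $s$ contains a $\delta$-net $\mathcal N$ in Frobenius norm with $\ln|\mathcal N|\le CsL^2/\delta^2$.*

*Proof.* Put $u=\delta/(4\sqrt s)\le1$ and $\theta=u/2$. Let $\mathcal H$ consist of the matrices $\pm(\pi_\lambda+\pi_\lambda^*)/2$ and $\pm(\pi_\lambda-\pi_\lambda^*)/(2j)$. They are Hermitian with norm at most one.

Given $R$, we select $H_1,H_2,\ldots\in\mathcal H$ successively. Set

$$\rho_i=Z_i^{-1}\exp\big(\theta(H_1+\dots+H_i)\big),\qquad \operatorname{tr}\rho_i=1,$$

so that $Z_0=N$. Choose $H_{i+1}$ with $\operatorname{tr}H_{i+1}(R-\rho_i)>u$, and stop if there is none. The Golden–Thompson inequality and $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\ln Z_{i+1}\le\ln Z_i+\theta\operatorname{tr}(H_{i+1}\rho_i)+\theta^2.$$

On the other hand, $\ln Z_i\ge\theta\sum_{l\le i}\operatorname{tr}(H_lR)$. Hence $i(\theta u-\theta^2)\le L$, and we stop after at most $4L/u^2$ steps. There are thus at most $(4N^2+1)^{4L/u^2}$ final matrices $\rho_i$.

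If $R$ and $R'$ have the same final matrix, then $|A_{R-R'}|\le2\sqrt2\,u$ everywhere. Since $A_{R-R'}$ has at most $2sN$ nonzero values, (1) gives $\|R-R'\|_F^2\le16su^2=\delta^2$. Keep one $R$ for each final matrix that occurs. ∎

### 3.2. Definition of the Estimator

Let $\Phi\in\mathbb C^{M\times N}$ have independent $\mathcal{CN}(0,1)$ entries. From $z=\Phi x$, form

$$v=\frac{\Phi^*z}M,\qquad \kappa=\frac{\|z\|^2}{M^2},\qquad Z=vv^*-\kappa I.$$

Such debiased back-projections are also used in [8]. Take the net $\mathcal N$ of Lemma 1 with

$$\delta^2=\omega L\min\{\sqrt s/M,\ sN/M^2\}=\omega L\,q(s)/S.$$

The estimate $\hat R$ is a matrix closest to $Z$ in Frobenius norm among $\{tR':t\ge0,\ R'\in\mathcal N\}$. The construction does not use $S$.

If $sL>1$ or $\delta^2>16s$, we instead put $\hat R=0$, which already satisfies the upper bound in (a). We exclude these cases below.

### 3.3. Performance Analysis

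**Distribution of the back-projection.** Put $\gamma=\|z\|^2/(M\|x\|^2)$ and $\hat x=x/\|x\|$. The variable $M\gamma$ is Gamma$(M)$ and independent of $x$. Given $x$, the matrix $\Phi(I-\hat x\hat x^*)$ is independent of $z$. Therefore $v=\gamma x+\sqrt\kappa\,(I-\hat x\hat x^*)w$, where $w\sim\mathcal{CN}(0,I)$ is independent of $(x,z)$. Equivalently,

$$v=\alpha x+\sqrt\kappa\,w,\qquad \alpha=\gamma-\sqrt{\gamma/M}\;\hat x^*w. \tag{3}$$

Every fixed moment of $\|x\|$, $M\kappa$, and $\sqrt M|\alpha-1|$ is bounded by a constant.

**Basic inequality.** For Hermitian $H$, let $\|H\|_\circ$ be the supremum of $|\operatorname{tr}H\Delta|$ over all $\Delta$ with $\|\Delta\|_F=1$ in the real span of two members of $\mathcal N$. By (1),

$$\|H\|_\circ\le\sqrt{2s}\,\max_\lambda|A_H(\lambda)|. \tag{4}$$

Let $R_0\in\mathcal N$ be within $\delta$ of $R$. Optimality of $\hat R$ gives $\|\hat R-R_0\|_F^2\le2\operatorname{tr}(Z-R_0)(\hat R-R_0)$. Hence

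$$\|\hat R-R\|_F\le3\delta+2\|Z-R\|_\circ. \tag{5}$$

By (3),

$$Z-R=(|\alpha|^2-1)R+|\alpha|^2(xx^*-R)+\sqrt\kappa\,(\alpha xw^*+\bar\alpha wx^*)+\kappa(ww^*-I). \tag{6}$$

**The first three terms.** Apply the Hanson–Wright inequality [13], the Gaussian tail bound, and a union bound over $\lambda$. In every fixed moment norm,

$$\max_\lambda|A_{xx^*-R}|\lesssim\sqrt L\,\|R\|_F+L\|R\|\lesssim\sqrt L\,\|R\|_F,\qquad \max_\lambda|A_{xw^*}|\lesssim\sqrt L.$$

Here we used (2) and $sL\le1$. By (4) and Hölder's inequality, the first three terms of (6) contribute at most

$$C\big[(1/M+sL)\|R\|_F^2+sL/M\big] \tag{7}$$

to $\mathrm E\|Z-R\|_\circ^2$.

**The last term.** The same argument gives $\mathrm E\|ww^*-I\|_\circ^2\lesssim sNL$. We also need the bound

$$\mathrm E\|ww^*-I\|_\circ^2\lesssim\omega^2sL^2/\delta^2. \tag{8}$$

A direct union bound over $\mathcal N$ does not give (8), because quadratic forms have only exponential tails. We decouple first.

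Choose an orthonormal basis of the span of each pair in $\mathcal N$, and let $\mathcal F$ be the union of these bases. Let $w'$ be an independent copy of $w$. Then $ww^*-w'w'^*=gh^*+hg^*$ for the independent standard Gaussian vectors $g,h=(w\pm w')/\sqrt2$. Use Jensen's inequality, followed by the bound for Gaussian maxima conditionally on $h$:

$$\mathrm E\|ww^*-I\|_\circ^2\le8\,\mathrm E\max_{\Delta\in\mathcal F}|g^*\Delta h|^2\lesssim\ln(2|\mathcal F|)\;\mathrm E\max_{\Delta\in\mathcal F}\|\Delta h\|^2.$$

The restricted isometry theorem for random Gabor systems [12] states, in particular, that with probability at least $1-N^{-2}$,

$$\Big\|\sum_\lambda c_\lambda\pi_\lambda h\Big\|^2\le CN\sum_\lambda|c_\lambda|^2$$

for all coefficient vectors with at most $cN/L^4$ nonzero entries. The support of $A_\Delta$ splits into $O(\omega^2)$ sets of this size. Thus $\|\Delta h\|\lesssim\omega$ for all $\Delta\in\mathcal F$ on that event. On its complement we use $\|\Delta h\|\le\|h\|$. Together with Lemma 1, this proves (8).

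**Resulting NMSE.** Since $\kappa$ is independent of $w$, the last term of (6) contributes at most

$$CM^{-2}\min\{\omega^2sL^2/\delta^2,\ sNL\}\lesssim\delta^2.$$

Insert this and (7) into (5), and divide by $\|R\|_F^2\ge1/S$. The NMSE is at most

$$C\big[\omega L\,q(s)+1/M+sL+LsS/M\big].$$

Finally, $1/M\le sS/M\le s+q(s)$, as one sees by treating $M\le N$ and $M>N$ separately. This proves the upper bounds in (a) and (b).

## 4. TWO-STAGE ESTIMATION FOR KNOWN SUPPORT

The factor $\sqrt s$ comes from the last term of (6), the product of two noise vectors. A second measurement stage removes this term by correlating the noisy copy $v$ with $x$ itself.

### 4.1. Definition of the Estimator

The support of $A_R$ is symmetric, so we may assume $\Omega=-\Omega$. Let $\mathcal L$ be the real space of Hermitian matrices $H$ with $\operatorname{supp}A_H\subset\Omega$. Put $m=\lfloor M/2\rfloor$. (For $M=1$, the estimate $\hat R=0$ suffices.)

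**First stage.** Take $m$ Gaussian measurements $z$. Form $v$ as in Section 3.2, with $m$ in place of $M$, and form the energy estimate $\hat E=\|z\|^2/m$.

**Second stage.** Draw independent standard Gaussian elements $G_1,\dots,G_m$ of $\mathcal L$. Measure $x$ along $G_iv$, and keep $y_i=\operatorname{Re}(v^*G_ix)$. Each measurement vector is a random combination of the TF shifts $\pi_\lambda v$ with $\lambda\in\Omega$.

**Reconstruction.** Let $\hat R$ solve the semidefinite program

$$\min_{R'}\ \sum_{i=1}^m\big(y_i-\operatorname{tr}G_iR'\big)^2\quad\text{subject to}\quad R'\in\mathcal L,\ \ R'\succeq0,\ \ \operatorname{tr}R'=\hat E.$$

### 4.2. Performance Analysis

Let $T$ be the orthogonal projection of $(xv^*+vx^*)/2$ onto $\mathcal L$. Then $y_i=\operatorname{tr}G_iT$. By (3), $T-R$ is the projection of

$$(\operatorname{Re}\alpha-1)R+\operatorname{Re}\alpha\,(xx^*-R)+\tfrac12\sqrt\kappa\,(xw^*+wx^*).$$

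For each $\lambda$, every fixed moment norm of $A_{xx^*-R}(\lambda)$ is $O(\|R\|_F)$, and that of $A_{xw^*}(\lambda)$ is $O(1)$. We sum over $\Omega$ using (1).

The matrix $R_1=\hat ER$ is feasible, and $\mathrm E(\hat E-1)^2\lesssim1/m+\|R\|_F^2\le1/m+s$ by (2). Altogether,

$$\mathrm E\|T-R_1\|_F^2+\mathrm E\|R_1-R\|_F^2\lesssim s\|R\|_F^2+s/m. \tag{9}$$

Define $\mathcal GH=m^{-1/2}(\operatorname{tr}G_iH)_{i\le m}$. Let $\mathcal K$ be the unit ball of the trace norm in $\mathcal L$, and put

$$\zeta=\sup_{H\in\mathcal K}\big|\,\|\mathcal GH\|-\|H\|_F\big|.$$

The matrix deviation inequality [13, Section 9.1] and Gaussian concentration give $\mathrm E\zeta^2\lesssim w(\mathcal K)^2/m$, where $w(\mathcal K)\le\mathrm E\|G_1\|$ is the Gaussian width.

An orthonormal basis $(B_l)$ of $\mathcal L$ is also an orthonormal basis of the complex span of $\{\pi_\lambda\}_{\lambda\in\Omega}$. Hence, whatever the shape of $\Omega$,

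$$\sum_lB_l^2=\frac1N\sum_{\lambda\in\Omega}\pi_\lambda\pi_\lambda^*\preceq sI.$$

The bound for matrix Gaussian series [14] now gives $\mathrm E\|G_1\|\lesssim\sqrt{sL}$. Thus $\mathrm E\zeta^2\lesssim sL/m$.

The matrix $\hat R-R_1$ has trace norm at most $2\hat E$. By optimality of $\hat R$,

$$\|\hat R-R_1\|_F\le\|\mathcal G(\hat R-R_1)\|+2\hat E\zeta\le2\|\mathcal G(T-R_1)\|+2\hat E\zeta.$$

The map $\mathcal G$ is independent of $(T,\hat E)$ and preserves squared norms in the mean. With (9), we obtain $\mathrm E\|\hat R-R\|_F^2\lesssim s\|R\|_F^2+sL/M$. This proves the upper bound in (c).

## 5. PERFORMANCE LIMITS

### 5.1. A Least Favorable Family

**Reduction of the length.** Let $S_0$ be a power of two in $(S/8,S/4]$, and let $n$ be a power of two with $S_0\le n\le N$. Embed $\mathbb C^n$ in $\mathbb C^N$ by placing the samples at multiples of $N/n$. This multiplies the size of the EAF support by $N/n$, so it preserves the spread. It also preserves the trace and the Frobenius norm. We may therefore work in $\mathbb C^n$, using (1) with $n$ in place of $N$.

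Let $\Pi$ be the projection onto $S_0$ equally spaced coordinates, and consider

$$R=\frac n{S_0}\Pi+I+D,\qquad D=\sum_{\tau=1}^{n/4}\xi_\tau B_\tau,\qquad B_\tau=\pm a\,(\pi_{\lambda_\tau}+\pi_{\lambda_\tau}^*),\quad\lambda_\tau=(\tau,\nu_\tau).$$

The signs and the $\nu_\tau\in\mathbb Z_n$ are uniform, the $\xi_\tau$ are Bernoulli with mean $p=s/2$, and all are independent. The amplitude $a>0$ is chosen below. Call $\tau$ *active* if $\xi_\tau=1$. The mean number of active delays is $k=sn/8\ge L^4/64$. The $B_\tau$ occupy disjoint pairs of cyclic diagonals, and $\|B_\tau\|_F^2=2a^2n$.

Call $D$ *admissible* if $\|D\|\le1/2$ and at most $sn/5$ delays are active. Then $R\succ0$, and $A_R$ has at most $n/S_0+2sn/5\le sn$ nonzero values. Moreover,

$$\operatorname{tr}R=2n,\qquad n^2/S_0\le\|R\|_F^2\le Cn^2/S.$$

So $R$ belongs to our class.

**Admissibility.** The matrix Bernstein inequality would lose a logarithm here. We use instead the following inequality of Brailovskaya and van Handel [15]; see [16] for the analogous behavior of random Pauli sums. Let $Y$ be a sum of independent centered Hermitian $n\times n$ matrices of norm at most $b$. Put $\sigma^2=\|\mathrm EY^2\|$ and $\beta^2=\sup_{\|H\|_F=1}\mathrm E|\operatorname{tr}HY|^2$. Then, with probability at least $1-4ne^{-t}$,

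$$\|Y\|\le2\sigma+C\big[(\beta\sigma)^{1/2}\ln^{3/4}n+\beta\sqrt t+b^{1/3}(\sigma t)^{2/3}+bt\big].$$

For $Y=D_{-\tau}:=D-\xi_\tau B_\tau$, we have $b\le2a$ and $\sigma\le2a\sqrt k$. By (1), $\beta^2\le2pa^2$. With $t=2L$ and $k\gtrsim L^4$, the bound is $Ca\sqrt k$. We therefore impose

$$a^2\le\frac c{sn}. \tag{10}$$

Let $\mathcal E_\tau$ be the event that $\|D_{-\tau}\|\le1/4$ and that at most $sn/6$ delays other than $\tau$ are active. Then $\mathrm P(\mathcal E_\tau)\ge3/4$. On $\mathcal E_\tau$, the matrix $D$ is admissible for every value of $(\xi_\tau,B_\tau)$.

**Reduction to testing.** The component with covariance $(n/S_0)\Pi$ can be simulated. A scheme with worst-case NMSE $\varepsilon$ thus gives a scheme of the same type that measures a $\mathcal{CN}(0,I+D)$ vector and outputs an estimate $\hat D$. Let $\hat D_\tau$ be the part of $\hat D$ on the diagonals $\pm\tau$. Then

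$$\varepsilon\gtrsim\frac S{n^2}\sum_\tau\mathrm E\big[1_{\mathcal E_\tau}\|\hat D_\tau-\xi_\tau B_\tau\|_F^2\big]. \tag{11}$$

We condition on the internal randomness of the scheme, and so treat it as deterministic.

Let $d_\tau$ be the total variation distance between the laws of the data under $I+D_{-\tau}$ and $I+D_{-\tau}+B_\tau$. For known support, both laws refer to the scheme that is used when $\tau$ is active.

For unknown support, compare $\xi_\tau=0$ with $\xi_\tau=1$, using $1-p\ge p$. For known support, compare the two signs of $B_\tau$, which give the same support, and use the triangle inequality for total variation. In both cases, the two-point inequality bounds the $\tau$th summand of (11) below by $pa^2n\,\mathrm E[1_{\mathcal E_\tau}(1-2d_\tau)]$. Consequently,

$$\bar d^{\,2}:=\frac4n\sum_\tau\mathrm E[1_{\mathcal E_\tau}d_\tau^2]\le\frac1{16}\quad\Longrightarrow\quad\varepsilon\gtrsim sSa^2. \tag{12}$$

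### 5.2. Likelihood Ratio for Adaptive Measurements

By Gram–Schmidt orthogonalization, we may assume that the scheme uses exactly $m=\min\{M,n\}$ orthonormal measurement vectors. Let $\Phi=\Phi(z)$ be the resulting $m\times n$ matrix.

**Lemma 2.** *Let $R_0$ and $B$ be Hermitian, with $\|R_0-I\|\le1/4$ and $\|B\|\le1/4$. Put*

$$\Sigma=\Phi R_0\Phi^*,\qquad Q=\Phi^*\Sigma^{-1}\Phi,\qquad g=\Phi^*\Sigma^{-1}z.$$

*For every adaptive scheme, the log-likelihood ratio of $R_0+B$ to $R_0$ is*

$$\ell=\operatorname{tr}B(gg^*-Q)+r,\qquad |r|\le2\operatorname{tr}\big(BQB(gg^*+Q)\big). \tag{13}$$

*The matrix $Q$ has rank $m$ and norm at most $4/3$. Under $R_0$, the first term of $\ell$ has mean zero, and $\mathrm E_0\|g\|^4\lesssim m^2$.*

*Proof.* Given $z_1,\dots,z_{i-1}$, the law of $z_i$ is the same as for fixed measurement vectors. By the chain rule, the density of $z$ is therefore the $\mathcal{CN}(0,\Sigma)$ density evaluated with $\Phi=\Phi(z)$.

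Put $y=\Sigma^{-1/2}z$ and $K=\Sigma^{-1/2}\Phi B\Phi^*\Sigma^{-1/2}$, so that $\|K\|\le1/3$. Then

$$\ell=y^*K(I+K)^{-1}y-\ln\det(I+K).$$

This differs from $y^*Ky-\operatorname{tr}K$ by at most $2(\|Ky\|^2+\|K\|_F^2)$, which is (13).

The first term of (13) is the score of the family $R_0+tB$ at $t=0$, so its mean vanishes. Finally, $\|g\|^2\le\frac43\|y\|^2$. The variable $\|y\|^2$ is the sum of $m$ squared standardized innovations, and hence is Gamma$(m)$ distributed. ∎

We apply the lemma on $\mathcal E_\tau$, with $R_0=I+D_{-\tau}$ and $B=B_\tau$.

### 5.3. Proof of the Lower Bounds

**Known support, adaptive measurements.** By Lemma 2, the Kullback–Leibler divergence is $-\mathrm E_0r\lesssim a^2m$. Pinsker's inequality gives $\bar d^{\,2}\lesssim a^2m$. Take $n=S_0$ and $a^2=c\min\{1/(sS_0),\,1/m\}$. Then (12) yields

$$\varepsilon_{\rm ka}\gtrsim\min\Big\{1,\ \frac{sS}{\min\{M,S_0\}}\Big\}.$$

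This proves the lower bound in (c). It also gives the term $s$ in (a) and (b).

**Unknown support, adaptive measurements.** Following the idea of [9], we evaluate the information about a coefficient under the hypothesis that it is absent. The scheme then cannot favor its location. Define

$$F(\lambda)=|A_{gg^*-Q}(\lambda)|^2+\operatorname{tr}\big[(\pi_\lambda Q\pi_\lambda^*+\pi_\lambda^*Q\pi_\lambda)(gg^*+Q)\big].$$

We have $d_\tau=\mathrm E_0(1-e^\ell)_+\le\mathrm E_0\min\{1,|\ell|\}$. Using (13) and $\min\{1,|r|\}^2\le|r|$, we get

$$d_\tau^2\lesssim a^2\,\mathrm E_0F(\lambda_\tau).$$

By (1), for every outcome of the measurements,

$$\sum_{\lambda\in\mathbb Z_n^2}F(\lambda)=n\|gg^*-Q\|_F^2+2n\operatorname{tr}Q\,(\|g\|^2+\operatorname{tr}Q)\lesssim n\,(m+\|g\|^2)^2. \tag{14}$$

The measure $\mathrm E_0$ depends on $\tau$, so we pass to a common one. The law of $D_{-\tau}$ is the law of $D$ conditioned on $\xi_\tau=0$, an event of probability at least $1/2$. Also, $\nu_\tau$ is uniform and independent of $D_{-\tau}$ and of the data generated from it. Hence

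$$\mathrm E[1_{\mathcal E_\tau}d_\tau^2]\lesssim\frac{a^2}n\sum_\nu\mathrm E\big[1_{\{\|D\|\le1/4\}}F(\tau,\nu)\big].$$

On the right, the data and $F$ are both formed with $R_0=I+D$, whatever $\tau$ is. Summing over $\tau$ and using (14) gives $\bar d^{\,2}\lesssim a^2M^2/n$.

Take $a^2=c\min\{1/(sn),\,n/M^2\}$. Then (12) gives

$$\varepsilon\gtrsim\min\Big\{\frac Sn,\ \frac{sSn}{M^2}\Big\}. \tag{15}$$

Let $n$ be the largest power of two not exceeding $M/\sqrt s$, clipped to $[S_0,N]$. The right side of (15) is then $\gtrsim\min\{1,q(s)\}$. This completes (a).

**Known support, nonadaptive measurements.** The projection $P=\Phi^*\Phi$ may now depend on the support but not on the data. Thus $\mathrm E_0gg^*=Q\preceq\frac43P$. By (13) and Pinsker's inequality,

$$d_\tau^2\lesssim a^2f_P(\lambda_\tau),\qquad f_P(\lambda)=\operatorname{tr}(P\pi_\lambda P\pi_\lambda^*).$$

We bound $f_P$ on the random support for all $P$ at once, using the character sum argument of [17]. Define the unimodular factors $\chi_\mu(\lambda)$ by $\pi_\lambda\pi_\mu\pi_\lambda^*=\chi_\mu(\lambda)\pi_\mu$. By (1),

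$$f_P(\lambda)=\frac1n\sum_\mu|A_P(\mu)|^2\chi_\mu(\lambda),\qquad \frac1n\sum_\mu|A_P(\mu)|^2=m,\qquad \sum_\lambda f_P(\lambda)=nm^2.$$

Since $f_P\ge0$, every projection $P$ of rank $m$ satisfies

$$\sum_\tau\xi_\tau f_P(\lambda_\tau)\le pm^2+m\max_\mu\Big|\sum_\tau\big(\xi_\tau\chi_\mu(\lambda_\tau)-\mathrm E\,\xi_\tau\chi_\mu(\lambda_\tau)\big)\Big|.$$

By Bernstein's inequality, the maximum has mean $O(\sqrt{kL})$. Dividing by $k=pn/4$ gives

$$\bar d^{\,2}\lesssim a^2\Big(\frac{M^2}n+M\sqrt{\frac L{sn}}\Big). \tag{16}$$

The minimax NMSE is nonincreasing in $M$, and $q(s)\gtrsim1$ at $M=\lceil\sqrt s\,S_0\rceil$. We may therefore assume $M\ge\sqrt s\,S_0$. The previous choice of $n$ then satisfies $n\le M/\sqrt s$, and

$$sM^2\ge s^{3/2}Mn\ge s^2S_0\,n\ge Ln/8.$$

So the second term of (16) is at most a constant times the first. Hence (15) holds again, which completes (b).

**Unknown support, nonadaptive measurements.** Here $P$ is fixed. Condition on $D_{-\tau}$, on $\mathcal E_\tau$, and on $\xi_\tau=1$. The $2n$ possible values of $B_\tau$ are equally likely, and their mutual squared distances are at least $4a^2n$.

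The divergence of the corresponding data law from the law under $R_0$ is $\operatorname{tr}K-\ln\det(I+K)\lesssim a^2f_P(\lambda_\tau)$. Its average over $\tau$ and $\nu_\tau$ is $O(a^2m^2/n)$. Suppose that (10) holds and that $a^2\le cn\ln n/m^2$. By Fano's inequality, the error probability in identifying $B_\tau$, averaged over $\tau$, is then bounded below by a constant. By (11),

$$\varepsilon_{\rm un}\gtrsim\min\Big\{\frac Sn,\ \frac{s'Sn}{m^2}\Big\}.$$

The choice $n=S_0$, together with $m\le n$, gives $\min\{1,s'\}$. Choosing $n$ as after (15), with $s'$ in place of $s$, gives $\min\{1,q(s')\}$. This proves (d) and completes the proof of the theorem. ∎

## 6. CONCLUSION

Under the assumptions of the theorem, and up to logarithmic factors, a process of effective TF area $S$ and spread $s$ has a spectrum with $sS$ degrees of freedom, whatever the shape of its EAF support. That many linear measurements suffice when the support is known and a second measurement stage is allowed. If the support is unknown, the number required is $\sqrt s\,S$, the geometric mean of $S$ and $sS$. The same holds for nonadaptive measurements and a known support of least favorable shape, provided that $s^2S\ge\ln N$.

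We have not determined the exact logarithmic factors, nor $\varepsilon_{\rm kn}$ when $s^2S<\ln N$. It also remains open whether the bound for unknown support can be attained in polynomial time, or with a fast measurement matrix such as that of [1].
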